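# A Sharp Memory Threshold for Single-Pass Non-Convex Generalized Linear Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a convex loss, generalized linear prediction can be solved at the optimal statistical rate in one pass while storing a few vectors. We ask how much memory is needed when the loss is smooth but not convex and the goal is an $\varepsilon$-stationary point of the population risk. The answer is a threshold. In fixed dimension, $\tilde O(\varepsilon^{-2})$ bits suffice to reach the statistical limit of $\tilde O(\varepsilon^{-2})$ samples. For every $\delta>0$, in a dimension depending only on $\delta$, every single-pass algorithm with $\varepsilon^{-2+\delta}$ bits needs $\varepsilon^{-3+\delta}$ samples, even if it sees each sample in full and has unlimited computation. Variance reduction already attains $\tilde O(\varepsilon^{-3})$ with logarithmic memory. Extra memory therefore does not improve the exponent until it can nearly hold the data set. The proof hides a long chain of weak signals in the risk and shows that a bounded-memory learner knows no more about the unexplored part of the chain than a short list of raw samples would reveal.

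## 1 Introduction

Generalized linear prediction concerns the risk

$$F(x)=\mathbb E_{(a,b)\sim\mathcal D}\,\ell(a^\top x,b),\qquad x\in\mathbb R^d. \tag{GLP}$$

Chen, Ding and Fang (2026) study the extra data that a streaming method needs for this problem. For smooth, strongly convex $\ell$, their momentum method stores a few vectors and matches the leading statistical term. They contrast this with non-convex stochastic optimization, where variance reduction gives the optimal oracle complexity $\varepsilon^{-3}$ for finding $x$ with $\|\nabla F(x)\|\le\varepsilon$.

That comparison gives up two things at once: convexity and the linear structure of (GLP). We keep the structure and ask:

> For a non-convex loss, how does the single-pass sample complexity of (GLP) depend on the available memory?

### 1.1 Review: Previous Results

**Convex Losses.** Recursive regularization finds an $\varepsilon$-stationary point from $\tilde O(\varepsilon^{-2})$ stochastic gradients (Allen-Zhu, 2018; Foster et al., 2019). This is statistically optimal, and no samples need to be stored.

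**Non-Convex Losses.** SPIDER (Fang et al., 2018), built on the SARAH estimator (Nguyen et al., 2017), uses $O(\varepsilon^{-3})$ samples. Arjevani et al. (2023) prove a matching lower bound for gradient oracles in dimension $\mathrm{poly}(1/\varepsilon)$. Their instances are not of the form (GLP). If the data can be stored, uniform convergence gives $\tilde O(\varepsilon^{-2})$ samples in fixed dimension (Mei et al., 2018; see also Foster et al., 2018; Arora et al., 2023). To our knowledge, the best published lower bound for streaming (GLP) is the statistical one, $\Omega(\varepsilon^{-2})$.

### 1.2 Our Results and Implications

We determine the whole tradeoff, up to arbitrarily small powers of $\varepsilon$, in sufficiently large fixed dimension.

| Loss | Memory | Samples |
|---|---|---|
| convex | a few vectors | $\tilde\Theta(\varepsilon^{-2})$ (known) |
| non-convex | from $O(\log\frac1\varepsilon)$ to $\varepsilon^{-2+\delta}$ bits | at least $\varepsilon^{-3+\delta}$ (**Theorem 1**), at most $\tilde O(\varepsilon^{-3})$ (known) |
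| non-convex | $\tilde O(\varepsilon^{-2})$ bits or more | $\tilde\Theta(\varepsilon^{-2})$ (**Theorem 2**) |

The lower bound is the main result. It shows that variance reduction has the optimal exponent among all single-pass algorithms below the threshold, including those that use preconditioners, higher derivatives, sketches or replay buffers. Theorem 2 shows that memory is the cause, because one derivative per sample suffices above the threshold.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\tilde O$ hides logarithms. For a sequence $u$, the symbols $u_{<j}$, $u_{>j}$ and $u_{-j}$ denote the entries before, after and other than the $j$-th.

## 2 Related Work

**Memory–Sample Tradeoffs.** Such tradeoffs are known for parities and related problems (Raz, 2016; Garg et al., 2018), correlation detection (Dagan and Shamir, 2018), linear regression (Sharan et al., 2019) and high-dimensional estimation (arXiv:2612.42591). The closest results concern noisy parity, where weak signals force large memory (Garg et al., 2021; arXiv:2612.49123). Those results show that one secret is hard to learn. We need to show that many secrets, each learnable once its predecessor is known, must be learned in order.

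Our proof uses the decomposition into fixed and dense coordinates of Göös et al. (2016, 2017), which is related to presampling in cryptography (Unruh, 2007; Coretti et al., 2018). We apply it after every block of the stream in a way that also releases previously fixed samples.

**Hard Landscapes.** Hidden paths underlie the low-dimensional oracle bounds of Vavasis (1993) and Bubeck and Mikulincer (2020). Hidden channels appear in Kornowski and Shamir (2022). Our path must have walls of slope only about $\varepsilon$, which calls for several scales. We convert it into a linear prediction problem with the Fourier representation of Barron (1993).

## 3 Problem Setup

### 3.1 Assumptions

**Assumption 1 (Loss Function).** The derivatives of $\ell$ in its first argument satisfy $|\ell'|\le1$ and $|\ell''|\le1$.

**Assumption 2 (Data and Initial Gap).** $\|a\|\le1$ almost surely, and $F(0)-\inf F\le1$.

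### 3.2 Single-Pass Algorithms

An $M$-bit algorithm holds a state $v\in\{0,1\}^M$. On receiving a sample, it replaces $v$ by an arbitrary measurable function of $v$, the sample, the time and a random seed. Its output is a function of the final state and the seed. The loss is known. Computation, the seed and the workspace used within one update are free.

Let $n^*(\varepsilon,M,d)$ be the least $n$ with the following property. For every loss satisfying Assumption 1, some $M$-bit algorithm reads $n$ samples and, for every $\mathcal D$ satisfying Assumption 2, returns an $\varepsilon$-stationary point with probability at least $1/2$. Throughout, $\varepsilon\le1/10$.

## 4 Record-and-Regularize Algorithm

Let $I$ be the least integer with $2^I\ge16(I+1)/\varepsilon^2$. Put $\eta=\varepsilon/(8(I+1))$, $r_i=2^{-i}/\eta$ and $n_*=\lceil C(d+\log I)/\eta^2\rceil$, where $C$ is a large absolute constant.

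**Algorithm 1.** Set $x_0=0$. For $i=0,\dots,I-1$:

1. *Record.* For each of $n_*$ fresh samples, draw $\tau$ uniformly from $[-1,1]$ and compute $g=\ell'(a^\top x_i+r_i\tau,b)$. Store $(a,\tau,g)$, rounding each coordinate to precision $\eta/(C\sqrt d)$.
2. *Regularize.* Let
$$\hat F_i(x)=\frac{2r_i}{n_*}\sum_{\text{records}}g\,\mathbf 1\{r_i\tau\le a^\top(x-x_i)\}.$$
Choose $x_{i+1}$ to minimize $\hat F_i(x)+\sum_{j\le i}\frac{\eta}{r_j}\|x-x_j\|^2$ over a minimal $(\eta r_i/8)$-net of the ball $B(x_i,r_i)$. Erase the records.

Return $x_I$.

The first step uses the linear structure: a derivative at one random location gives an unbiased estimate of the loss on the whole ball, up to an additive constant. The second step is recursive regularization, in the non-convex form underlying the variational principle of Borwein and Preiss (1987).

## 5 Main Results and Algorithmic Complexity

**Theorem 1 (Below the Threshold).** For every $\delta\in(0,1)$ there are $d_0=O(\delta^{-4})$ and $\varepsilon_0>0$ such that, for all $d\ge d_0$ and $\varepsilon\le\varepsilon_0$,

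$$M\le\varepsilon^{-2+\delta}\quad\Longrightarrow\quad n^*(\varepsilon,M,d)\ge\varepsilon^{-3+\delta}.$$

A single loss, given in (D.3), serves for all $\delta$ and $\varepsilon$.

**Theorem 2 (Above the Threshold).** Under Assumptions 1 and 2, Algorithm 1 returns an $\varepsilon$-stationary point with probability at least $0.9$. It uses $\tilde O(d\varepsilon^{-2})$ samples, $\tilde O(d^2\varepsilon^{-2})$ bits and one evaluation of $\ell'$ per sample.

Two known facts complete the picture. SPIDER needs only $O(d\log(d/\varepsilon))$ bits and $\tilde O(\varepsilon^{-3})$ samples, and every algorithm needs $\Omega(\varepsilon^{-2})$ samples. Appendix E checks both in our model.

**Corollary 1 (Sample Complexity).** Let $M=\lfloor\varepsilon^{-\gamma}\rfloor$ and $\varepsilon\to0$.

- If $\gamma>2$, then $n^*=\varepsilon^{-2+o(1)}$ in every fixed dimension.
- If $0<\gamma<2$ and $\delta>0$, then $\varepsilon^{-3+\delta}\le n^*\le\tilde O(\varepsilon^{-3})$ in every sufficiently large fixed dimension.

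## 6 Proof Sketch

This section ignores factors $\varepsilon^{\pm O(\delta)}$.

### 6.1 Part I: Analysis of the Hidden Chain

There are $N\approx1/\varepsilon$ independent passwords $u_1,\dots,u_N$. Signal $j$ has strength $\rho\approx\varepsilon$, sits at a location given by $u_j$, and carries information about $u_{j\pm1}$. Following the chain costs about $\rho^{-2}$ samples per link, or $\varepsilon^{-3}$ in total.

Storing $M$ raw samples reveals about $M\rho^2$ bits per link. Near the threshold this adds up to far more than one bit over the chain, so the posterior is not close to the prior. We show instead that the posterior of the unexplored passwords stays close to a clipped posterior given a list of at most about $\rho^{-2}$ samples. Each block of data lengthens the list. A forgetting lemma then restores its length, at the price of revealing one more password.

### 6.2 Part II: Analysis of the Landscape

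The risk has a valley that descends with slope about $\varepsilon$ through $N$ gates, one per password. Every approximate stationary point lies in the last gate. A deep, narrow valley would have steep walls and be easy to detect. We therefore arrange the gates along a tour of a tree, and leave the accumulated depth in wide wells while the valley passes through narrow ones. All slopes then remain about $\varepsilon$, and the Fourier transform of each portion of the valley is a signal of the kind studied in Part I.

## 7 Extensions and Discussions

### 7.1 Conditioning and High-order Smoothness

The hard distributions satisfy $\|a\|=1$ and $\mathbb E aa^\top\succeq c_\delta I$ in dimension $d_0$. The design condition numbers $\kappa$ and $\tilde\kappa$ of Chen et al. (2026) are thus bounded independently of $\varepsilon$. The sampled losses also satisfy $|\ell^{(r)}|\le1$ for $1\le r\le2d_0$. Neither good conditioning nor Hessian smoothness removes the barrier.

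### 7.2 Limitations

We do not determine the exponent in small dimensions or the behavior at $M=\varepsilon^{-2+o(1)}$. The search in Algorithm 1 takes polynomial time in fixed dimension but is exponential in $d$. Theorem 1 is a worst-case statement, and particular non-convex losses may be easier.

## A Organization

Appendix B fixes the parameters. Appendix C proves a memory lower bound for chains of weak signals. Appendix D realizes such a chain as an instance of (GLP) and proves Theorem 1. Appendix E proves Theorem 2 and the two known facts used in Corollary 1.

## B Parameter Choice

Let $p=\lceil50/\delta\rceil$ and $m=\lfloor\varepsilon^{-1/p}\rfloor$, so that $\varepsilon\le m^{-p}$. Set

$$k=p-10,\qquad S=p-21,\qquad q=100k^2,\qquad D=1000k^3,$$

$$\rho=m^{-k},\qquad n_0=m^{2k-5},\qquad B=m^{5k},\qquad Q=m^D,\qquad \lambda=m^{3-p}.$$

In Appendices C and D, the constants $C$ and those in $O(\cdot)$ depend only on $\delta$, and $m$ is large in terms of $\delta$.

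## C Part I: Analysis of the Hidden Chain

Let $3\le N\le m^{k-1}$, so that $N\rho\le1/m$. The passwords $u_1,\dots,u_N$ lie in $\{0,\dots,m-1\}^D$, a set of size $Q$. We write $\pi$ for the uniform law on any collection of passwords.

Let $P_0$ be a probability measure on a sample space, with expectation $\mathbb E_0$. Each sample $z$ has a parity in $\{0,1\}$ and a frequency $\xi(z)$ in the torus $(\mathbb R/2\pi\mathbb Z)^D$. Under $P_0$, the frequency has density at most $C$ with respect to the uniform law. The signals are

$$h_j(u;z)=\operatorname{Re}\big[A_j(u_{j-1},u_{j+1};z)\,e^{\mathrm i\langle\xi(z),u_j\rangle}\big],\qquad|A_j|\le\rho. \tag{C.1}$$

Here $A_j=0$ unless $j$ and $z$ have the same parity, and arguments $u_0,u_{N+1}$ are omitted. Define

$$P_u(dz)=Z(u)^{-1}\prod_{j=1}^N(1+h_j(u;z))\,P_0(dz), \tag{C.2}$$

where $Z(u)$ normalizes. The density of $P_u$ is at most $2$.

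**Theorem 3.** Let $u\sim\pi$. An algorithm that is told $u_1$, has $M\le n_0$ bits and reads $n=(N-2)n_0$ samples from $P_u$ outputs $u_N$ with probability $O(1/m)$.

By fixing the seed, we may assume the algorithm is deterministic.

### C.1 Preliminary

We use Finner's (1992) inequality. If $\varphi_s\ge0$ are functions of independent variables, and each variable affects at most $\Delta$ of them, then $\mathbb E\prod_s\varphi_s\le\prod_s(\mathbb E\varphi_s^\Delta)^{1/\Delta}$.

Call a law on passwords *flat* if changing one password changes the probability by at most a factor $C$. Mixtures and marginals of flat laws are flat. Under a flat law, each password has conditional probabilities at most $C/Q$ given any of the others. Hence the marginal on $r$ passwords is at most $C^r\pi$.

For fixed $u_{-j}$ and a bounded real function $g(z)$ not depending on $u_j$,

$$\mathbb E_{u_j\sim\pi}\big(\mathbb E_0[h_jg]\big)^2\le C\rho^2\|g\|_\infty^2/Q. \tag{C.3}$$

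Indeed, the numbers $\mathbb E_0[A_jg\,e^{\mathrm i\langle\xi,u_j\rangle}]$ are distinct Fourier coefficients of a function on the torus bounded by $C\rho\|g\|_\infty$, and Bessel's inequality applies.

Put $\mathcal E(u)=\sum_{J\ne\emptyset}|\mathbb E_0\prod_{j\in J}h_j|$, so that $|Z(u)-1|\le\mathcal E(u)$.

**Lemma 1.** If each $u_j$ has conditional probabilities at most $C/Q$ given $u_{<j}$, then $\mathbb E\,\mathcal E(u)\le CQ^{-1/2}$.

*Proof.* Only sets $J$ of a single parity contribute. Let $j=\max J$. The other factors depend only on $u_{<j}$, and the law of $(u_j,u_{j+1})$ given $u_{<j}$ is at most $C\pi$. By (C.3), the term has expectation at most $C\rho^{|J|}Q^{-1/2}$. Finally, $\sum_J\rho^{|J|}\le e^{N\rho}$. ∎

For a list $K$ of samples, define

$$H_j(K)=\sum_{z\in K}h_j(u;z),\qquad\Lambda_j(K)=\prod_{z\in K}(1+h_j(u;z)).$$

Let $\bar\Lambda_j$ be $\Lambda_j$ clipped to $[1/2,2]$. Let $\hat\Lambda_j$ be the sum of the terms of degree at most $2k$ in the expansion of $\Lambda_j$. All four quantities depend on $u$ only through $u_{j-1},u_j,u_{j+1}$.

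Let $\mathsf D(\xi)=\mathbb E_{u_1\sim\pi}e^{\mathrm i\langle\xi,u_1\rangle}$. Call a list $(z_s)$ *generic* if $|\mathsf D(\sum_sc_s\xi(z_s))|\le Q^{-1/4}$ for every nonzero integer vector $c$ with $\|c\|_1\le q$. Sublists of generic lists are generic.

**Lemma 2.**

(a) A stream of at most $n$ samples, each with conditional density at most $2$ given the past, is generic except with probability $m^{-q}$.

(b) If $K$ is generic and $|K|\le3n_0$, then $\pi\{u_j:|H_j(K)|>1/m\}\le Cm^{-q}$ for every $u_{-j}$.

*Proof.* (a) Fix $c$ and condition on the samples before its last nonzero position. Multiplication by a nonzero integer preserves the uniform law on the torus, so $\sum_sc_s\xi(z_s)$ has density at most $C$. Since $\int|\mathsf D|^2=1/Q$, the condition fails for $c$ with probability at most $CQ^{-1/2}$. There are at most $(2n+1)^q\le m^{3kq}$ choices of $c$.

(b) Expand $H_j(K)^q$ into characters of $u_j$. A term whose coefficient vector $c$ is zero uses each of its samples at least twice, so there are at most $C|K|^{q/2}$ such terms. Genericity bounds the others. Therefore

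$$\mathbb E_{u_j}H_j(K)^q\le C(3n_0\rho^2)^{q/2}+(3n_0)^qQ^{-1/4}\le Cm^{-2q}.$$

Markov's inequality finishes the proof, since $q$ is even. ∎

**Lemma 3.** If $|K|\le3n_0$ and $|H_j(K)|\le1/m$, then $\Lambda_j(K)=1+O(1/m)$ and $|\Lambda_j(K)-\hat\Lambda_j(K)|\le Cm^{-2k}$.

*Proof.* For complex $\zeta$ with $|\zeta|=m$,

$$\Big|\prod_{z\in K}(1+\zeta h_j(u;z))\Big|\le\exp\big(m|H_j(K)|+m^2|K|\rho^2/2\big)\le e^2.$$

By Cauchy's estimate, the coefficient of $\zeta^r$ is at most $e^2m^{-r}$ in absolute value. Sum over $r\ge1$ and over $r>2k$. ∎

### C.2 The Ideal Process

Given $u_{\le i}$ and a list $K$, define the flat law

$$\Gamma_K^i(u_{>i})\propto\prod_{j\ge i}\bar\Lambda_j(K).$$

The ideal process starts with $u\sim\pi$, the algorithm's initial state $v$, and an empty list $L$. Stage $i=1,\dots,N-2$ has four steps.

1. Draw a block $Y\sim P_u^{\otimes n_0}$, update $v$ by the algorithm, and set $K=(L,Y)$.
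2. Redraw $u_{>i}$ from $\Gamma^i_K$.
3. Choose a sublist $L'$ of $K$ with $|L'|\le2n_0$, as a function of $(u_{\le i},v,K)$. Lemma 5 specifies the rule.
4. Redraw $u_{>i+1}$ from $\Gamma^{i+1}_{L'}$, and set $L=L'$.

For any rule in step 3, the following hold.

**(P1)** Every sample has conditional density at most $2$ given the past. The list $K$ is a sublist of the stream, and $|K|\le3n_0$.

**(P2)** The hypothesis of Lemma 1 holds at all times. Each redraw samples a suffix from a flat law, and $u_{<j}$ has not changed since the latest draw of $u_j$.

**(P3)** At the start of stage $i$, the law of $u_{>i}$ given $(u_{\le i},v,L)$ is $\Gamma_L^i$, and the law of $u_{\ge i}$ given $(u_{<i},L)$ is flat.

The last claim is clear for $i=1$. For $i\ge2$, condition also on $v$ and the previous $K$. The law is then $\Gamma_K^{i-1}(u_i)\Gamma^i_L(u_{>i})$. Changing one password changes each factor, including the normalizer of $\Gamma^i_L$, by a bounded ratio.

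We show that steps 2 and 4 barely change the law of $(u,v)$.

### C.3 Adding a Block

**Lemma 4.** Step 2 changes the law of $(u,v,K)$ by $O(\rho)$ in total variation.

*Proof.* We first claim that after step 1, for each $j\ge i$,

$$\Pr\big(|H_j(L)|>1/m\ \text{ or }\ |H_j(K)|>1/m\big)\le Cm^{-q/2}. \tag{C.4}$$

The same bound holds if $u_{j+1}$ is replaced inside $H_j$ by an independent uniform password.

To see this, let $u^0$ be $u$ with $u_j$ replaced by $0$. Then $dP_u/dP_{u^0}=1+O(\rho)$. The likelihood ratio of a block thus has second moment at most $(1+C\rho^2)^{n_0}\le2$. Suppose $Y$ is drawn using $u^0$. By (P3), $u_j$ then has conditional probabilities at most $C/Q$ given $(u_{-j},K)$. Lemma 2 bounds the probability of either version of the event by $Cm^{-q}$. Cauchy–Schwarz gives (C.4).

By (P3) and Bayes' rule, the law of $u_{>i}$ given $(u_{\le i},v,K)$ after step 1 is

$$\tilde\Gamma(u_{>i})\propto Z(u)^{-n_0}\prod_{j\ge i}\bar\Lambda_j(L)\Lambda_j(Y).$$

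Let $\mathcal G$ be the set where $n_0\mathcal E(u)\le\rho$ and $|H_j(L)|,|H_j(K)|\le1/m$ for all $j\ge i$. On $\mathcal G$ no clipping occurs, by Lemma 3. The weights defining $\tilde\Gamma$ and $\Gamma_K^i$ therefore agree there up to a factor $1+O(\rho)$, and

$$\mathrm{TV}(\tilde\Gamma,\Gamma_K^i)\le\tilde\Gamma(\mathcal G^c)+\Gamma_K^i(\mathcal G^c)+O(\rho).$$

Each of the first two terms has expectation at most $CNm^{-q/2}+Cn_0\rho^{-1}Q^{-1/2}\le\rho$. In both, (P2) and Lemma 1 handle $\mathcal E$. For $\tilde\Gamma$, (C.4) handles the sums $H_j$. For $\Gamma_K^i$, flatness and Lemma 2 handle $j>i$, while flatness and the second version of (C.4) handle $j=i$. ∎

### C.4 Forgetting Samples

**Lemma 5.** There is a rule for step 3 under which step 4 changes the law of $(u,v)$ by $O(\rho)$ in total variation.

*Proof.* Call $c=(u_{\le i},v,|K|)$ the context. There are at most $Q^N2^M\cdot3n_0\le2^{1.1n_0}$ contexts. After step 2, the law of $(c,K,u_{>i})$ has the form

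$$\nu(c,dK)\,\pi(u_{>i})\,\Pi,\qquad\Pi=\prod_{j\ge i}\bar\Lambda_j(K)\in[2^{-N},2^N].$$

Thus $\nu$ has total mass at most $2^N$. By (P1), $\nu(c,\cdot)$ has a density with respect to $P_0^{\otimes|K|}$.

We will discard some pairs $(c,K)$, removing them from $\nu$ and setting $L'=\emptyset$ for them. First discard those where $K$ is not generic or

$$\pi\{u_{i+1}:|H_i(K)|>1/m\}>m^{-q/4}.$$

They have probability $O(m^{-q/4})$, by Lemma 2 and the second version of (C.4).

*Step A: choosing the list.* Fix $c$ and let $\theta=2^{-3n_0/2}$. Process all sets $I$ of positions of $K$ in order of non-increasing size. When $I$ is reached, let $\mathcal A_{c,I}$ be the set where the $I$-marginal density of the still unassigned part of $\nu(c,\cdot)$ exceeds $\theta B^{|I|}$. Assign to $I$ every unassigned $K$ with $K_I\in\mathcal A_{c,I}$. For these lists put $L'=K_I$, and let $X$ be the rest of $K$.

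After $I$ is processed, the unassigned $I$-marginal is at most $\theta B^{|I|}$ everywhere. Every strict superset of $I$ is processed before $I$. Consequently, if $\mu$ is the conditional law of $X$ under $\nu$ given $(c,I,L')$, then

$$\text{every marginal of }\mu\text{ on }r\text{ positions has density at most }B^r. \tag{C.5}$$

Lists that are never assigned have $\nu$-mass at most $\theta$ per context. Their probability is at most $2^N2^{1.1n_0}\theta\le2^{-n_0/4}$.

Also, $\sum_cP_0^{\otimes I}(\mathcal A_{c,I})\le2^N/(\theta B^{|I|})$. By (P1), any $r$ fixed positions of the stream have joint density at most $2^r$. A union bound over $I$ and over stream positions gives

$$\Pr(|I|>2n_0)\le\sum_{r>2n_0}\frac{2^N}{\theta}\Big(\frac{6n_0n}{B}\Big)^r\le2^{-n_0/4}.$$

Discard the unassigned lists and those with $|I|>2n_0$. Property (C.5) remains valid for the others.

*Step B: replacing the weight by a polynomial.* Fix a retained pair $(c,K)$ and write

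$$\hat\Pi=\hat\Lambda_i(K)\prod_{j>i}\bar\Lambda_j(L')\hat\Lambda_j(X)=\Pi\prod_{j\ge i}(1+\Delta_j),$$

where $1+\Delta_j$ is the ratio of the factors with index $j$. Always $|\Delta_j|\le Cm^{4k^2}$. By Lemmas 2 and 3 and the first discarding, $|\Delta_j|\le Cm^{-2k}$ outside a set of $\pi$-measure $Cm^{-q/4}$. Hence $\|\Delta_j\|_{L^3(\pi)}\le Cm^{-2k}$.

Each password affects at most three of the $\Delta_j$. Flatness and Finner's inequality give $\mathbb E_{\Gamma_K^i}\prod_{j\in J}|\Delta_j|\le(Cm^{-2k})^{|J|}$. Summing over nonempty $J$ yields

$$\mathbb E_\pi|\hat\Pi-\Pi|\le\rho\,\mathbb E_\pi\Pi. \tag{C.6}$$

*Step C: integrating out $X$.* Fix $(c,I,L')$. Let $\Pi'=\prod_{j>i}\bar\Lambda_j(L')$, and let $\Gamma'\propto\Pi'$ be the corresponding flat law of $u_{>i}$.

Expand $\hat\Pi/\Pi'$ into monomials. A monomial is specified by:

- at most $2k$ positions of $K$ that carry the factor $h_i$;
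- a set $E$ of pairs (position of $X$, index $j>i$), in which each index occurs at most $2k$ times.

After integration over $\mu$, the monomials with $E=\emptyset$ sum to a function $\varphi(u_{i+1})$.

Now let $E\ne\emptyset$ involve $r$ distinct positions. Drop the factors at positions of $L'$, which are bounded by $1$ and do not depend on $X$. What remains is a tensor product $\bigotimes_sg_s(u)$ over at most $r+2k$ positions. Let $V(u)$ be its $\mu$-expectation. By (C.5), the relevant marginal density has squared $L^2$ norm at most $B^{r+2k}$. Cauchy–Schwarz gives

$$\mathbb E_\pi V^2\le B^{r+2k}\Big(\mathbb E_{u,u'}\prod_s\langle g_s(u),g_s(u')\rangle_{L^2(P_0)}^2\Big)^{1/2},$$

where $u$ and $u'$ share the fixed prefix and have independent uniform suffixes.

Let $e_s$ count the pairs of $E$ at position $s$, and put $\varphi_s=\rho^{-4e_s}\langle g_s(u),g_s(u')\rangle^2\in[0,1]$. If $(s,j)\in E$, then either $g_s=0$ or all indices at $s$ have the same parity. In the latter case only the factor $h_j$ of $g_s(u)$ depends on $u_j$. So (C.3) gives $\mathbb E\varphi_s\le C/Q$.

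Each password affects at most $6k$ of the $\varphi_s$. By Finner's inequality, $\mathbb E\prod_s\varphi_s\le(C/Q)^{r/(6k)}$, and therefore

$$\mathbb E_\pi|V|\le\rho^{|E|}B^k\big(B^{1/2}(C/Q)^{1/(24k)}\big)^r.$$

Since $V$ depends on at most $3|E|+1$ unfixed passwords, passing from $\pi$ to $\Gamma'$ costs a factor $C^{|E|}$. For a given set of $r$ positions, $\sum_E(C\rho)^{|E|}\le((1+C\rho)^N-1)^r\le1$. The total contribution of all monomials with $E\ne\emptyset$ is thus at most

$$(3n_0+1)^{2k}B^k\sum_{r\ge1}\big(3n_0B^{1/2}(C/Q)^{1/(24k)}\big)^r\le Cm^{9k^2+5k-41k^2}\le\rho.$$

This proves

$$\mathbb E_\pi\big|\mathbb E_\mu\hat\Pi-\varphi(u_{i+1})\Pi'\big|\le\rho\,\mathbb E_\pi\Pi'. \tag{C.7}$$

*Step D: conclusion.* Steps B and C also hold with the factors of index $i$ omitted. In that version $\varphi=1$, and the weight $\Pi$ at most doubles. Integrating that version of (C.6) and (C.7) over the retained pairs gives

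$$(1-\rho)\int\mathbb E_\pi\Pi'\,d\nu\le2(1+\rho).$$

Now integrate the original (C.6) and (C.7). The law of $(c,I,L',u_{>i})$ is within $O(\rho)$, in total variation norm, of a signed measure that depends on $u_{>i+1}$ only through the factor $\Pi'$. Since $\Gamma_{L'}^{i+1}\propto\Pi'$, step 4 leaves this signed measure unchanged. Markov kernels contract total variation, so step 4 changes the actual law by $O(\rho)$. ∎

### C.5 Proof of Theorem 3

Step 1 acts on $(u,v)$ by the same Markov kernel in the real and ideal processes. By Lemmas 4 and 5, their final laws of $(u,v)$ differ by $O(N\rho)=O(1/m)$. At the end of the ideal process, $u_N$ has law $\Gamma_L^{N-1}$ given $(u_{<N},v,L)$. Any guess based on $(u_1,v)$ is then correct with probability at most $C/Q$. ∎

## D Part II: Analysis of the Landscape

### D.1 Construction

Write $x=(t,y_0,\dots,y_S)$, with $t\in\mathbb R$ and *registers* $y_s\in\mathbb R^D$. Thus $d=1+(S+1)D=O(\delta^{-4})$. We refer to the coordinate $t$ as time. Put $R_s=2\sqrt D\,m^{s+1}$.

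Let $\sigma(\tau)=(1+e^{1/\tau-1/(1-\tau)})^{-1}$ on $(0,1)$, extended by $0$ to the left and $1$ to the right. It is smooth, $\sigma(1/2)=1/2$, and $\sigma'\ge8\sigma(1-\sigma)$. The *well* $\chi_{c,r}(y)=\sigma(2-\|y-c\|/r)$ satisfies

$$\|\nabla\chi_{c,r}\|\ge\frac8r\chi_{c,r}(1-\chi_{c,r}),\qquad|\partial_r\chi_{c,r}|\le2\|\nabla\chi_{c,r}\|. \tag{D.1}$$

Let $\Upsilon(\tau)=\tau\sigma(\tau)$. Define the *wall* $W_s(y)=CR_s\,\mathbb E_e\Upsilon(2e^\top y/R_s-1)$, where $e$ is a uniform unit vector. It is radial, non-decreasing in $\|y\|$, and zero for $\|y\|\le R_s/2$. Since $\Upsilon'\ge\sigma$, we can choose $C$ so that its radial slope is at least $1$ for $\|y\|\ge R_s$.

Let $s_1,\dots,s_N$ be the heights of the nodes visited by a depth-first tour of the complete $m$-ary tree of height $S$, starting and ending at the root. Then $|s_j-s_{j-1}|=1$ and $2m^S\le N\le3m^S$. Put $c_j=m^{s_j}u_j$, so that $\|c_j\|\le R_{s_j}/2$. Visit $j$ has a *gate* and a *deposit*:

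$$g_j=1-\beta_j(t)+\beta_j(t)\chi_{c_j,r_j(t)}(y_{s_j}),\qquad w_j(t)\chi_{c_j,m^{s_j}}(y_{s_j}).$$

Initially $\beta_j=w_j=0$ and $r_j=2R_{s_j}$. Define

$$g=\prod_jg_j,\qquad w(t)=2t-\sum_jw_j(t).$$

Starting at $t=0$, moves $j=1,\dots,N$ take place consecutively. Move $1$ has *order* $o_1=S$, and move $j\ge2$ has order $o_j=\max(s_{j-1},s_j)$. Move $j$ consists of six phases, each of length $m^{o_j+1}$. Every change is interpolated by $\sigma$ over its phase.

1. On a descent, $w_{j-1}$ rises to the value that $w$ had at the start of the move. On an ascent, the deposit made at the matching descent falls to $0$.
2. $\beta_j$ rises to $1$.
3. $r_j$ shrinks to $m^{s_j}$.
4. No gate or deposit changes.
5. $r_{j-1}$ grows back to $2R_{s_{j-1}}$.
6. $\beta_{j-1}$ falls to $0$.

In move $1$, phases 1, 5 and 6 are idle. None of these functions of time depends on $u$.

Let $\zeta_j(t)$ rise from $0$ to $1$ in phase 4 of move $j$, and fall to $0$ in phase 4 of move $j+1$. The function $\zeta_0$ starts at $1$. The function $\zeta_N$ falls during an extra interval of length $m^{S+1}$ after the last move. Thus $\sum_j\zeta_j=1$ until the last move ends. Set

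$$G_0=\zeta_0wg,\qquad G_j=\zeta_jwg+w_j\chi_{c_j,m^{s_j}}(y_{s_j})\quad(j\ge1),$$

$$U=\sum_{j=0}^NG_j,\qquad f_u=t+\sum_sW_s(y_s)-U.$$

### D.2 Location of Stationary Points

**Lemma 6.** During a move of order $s$, the amplitude $w$ and all deposit amplitudes at heights at most $s$ lie in $[0,Cm^{s+2}]$. Moreover, $w\ge r_j/C$ whenever $\beta_j>0$.

*Proof.* After phase 1 of move $j$, we have $w\ge2m^{o_j+1}$, and the active gates have radii at most $Cm^{o_j+1}$. During phase 1 of a move $j\ge2$, only gate $j-1$ is active, with radius $m^{s_{j-1}}$. If $w$ starts this phase at $A\ge2m^{s_{j-1}+1}$, then at fraction $\tau$ of the phase

$$w\ge A(1-\sigma(\tau))+2m^{o_j+1}\tau\ge m^{s_{j-1}+1}.$$

Induction on $j$ gives the lower bounds.

An excursion from a node of height $s+1$ into one child's subtree has $2m^{s+1-s'}$ moves of each order $1\le s'\le s+1$. It therefore lasts $O(m^{s+2})$. The deposit made at its start takes the entire previous value of $w$. So $w$ and the lower deposits sum to twice the time elapsed in the excursion. For $s=S$, use that the whole tour lasts $O(m^{S+2})$. ∎

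**Lemma 7.** We have $f_u(0)-\inf f_u\le Cm^{S+2}$. If $\|\nabla f_u(x)\|\le m^{-2}$, then $\|y_S-c_N\|\le2m^S$.

*Proof.* For $t\le m^{S+1}$, we have $f_u=-t+\sum_sW_s$. This and Lemma 6 give the first claim, and they exclude $t\le m^{S+1}$ in the second.

For later times, $U$ is a nonnegative combination of products of wells whose centers satisfy $\|c\|\le R_s/2$. If $\|y_s\|\ge R_s$, then $\langle\nabla_{y_s}U,y_s\rangle\le0$, and the wall gives $\|\nabla f_u\|\ge1$. We may therefore assume $\|y_s\|<R_s$ for every $s$. In this region a well of radius $2R_s$ is identically $1$, so the changes of $\beta_j$ have no effect.

Suppose $t$ lies in a move and $\|\nabla f_u\|\le m^{-2}$. In each register, all active wells have the same center $c$, because a deposit is removed before the next gate in its register is activated. Their contributions to $\nabla_{y_s}f_u$ are nonnegative multiples of $y_s-c$. Also $\langle\nabla W_s,y_s-c\rangle\ge0$. No cancellation occurs, so

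$$w\|\nabla_yg\|\le\|\nabla_yf_u\|\le m^{-2}.$$

At most two gates are active, and they lie in different registers. For each active gate, (D.1) gives $\|\nabla_yg\|\ge8g(1-g_j)/r_j$. Using $1-g\le\sum_j(1-g_j)$, Lemma 6 and $|r_j'|\le C$, we obtain

$$g(1-g)\le Cm^{-2},\qquad w|\partial_tg|\le Cm^{-2}. \tag{D.2}$$

While a deposit rises, its well equals $g$, so the transfer leaves $U$ unchanged. While it falls, its rate is at most $Cm$ by Lemma 6. In all phases, therefore,

$$\partial_tU=(2+\kappa)g-\kappa\chi+w\,\partial_tg$$

for some $0\le\kappa\le Cm$ and $0\le\chi\le1$. By (D.2), $g\le1/2$ implies $\partial_tU\le C/m$, and $g>1/2$ implies $\partial_tU\ge2-C/m$. Both cases give $|\partial_tf_u|=|1-\partial_tU|\ge1/2$, a contradiction.

After the last move only gate $N$ remains, and $\partial_tf_u=1$ wherever $\|y_S-c_N\|>2m^S$. ∎

### D.3 Representation as a Linear Prediction Problem

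The loss is

$$\ell(\tau,b)=b_1\cos(b_2\tau+b_3)+b_4\Upsilon(b_2\tau+b_3)+b_5\tau. \tag{D.3}$$

Its label set consists of the $b\in\mathbb R^5$ for which Assumption 1 holds.

Let $\mathcal T$ be the set of nonzero diagonal matrices that are constant on each register and have entries in

$$\{0\}\cup\{2^{-i}m^{-s}:0\le s\le S,\ 1\le2^i\le m^2\}.$$

Then $|\mathcal T|=(\log m)^{O(1)}$. An *atom* is a function $\psi(Tx)$ such that $T\in\mathcal T$, $\psi$ is smooth and supported in a ball of radius $C$, and $\|T\|\,\|\psi\|_{C^{4d}}\le Cm^4$. Let $\bar u_j\in\mathbb R^d$ be $u_j$ placed in register $s_j$.

**Lemma 8.** For $j\ge1$, $G_j$ is a sum of $O(m^2)$ atoms $\psi(Tx-\bar u_j)$. Each $T$ is independent of $u$, and each $\psi$ depends only on $u_{j-1}$ and $u_{j+1}$.

*Proof.* Put $s=s_j$. On the support of $\zeta_j$, gate $j$ equals $\chi_{c_j,m^s}(y_s)$. The only other gates that can be active are $j\pm1$. They lie in registers other than $s$, and a full phase separates their periods of activity.

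Moves $j$ and $j+1$ have order $s$ or $s+1$. By Lemma 6 and its proof, $G_j$ has amplitude $O(m^{s+3})$ and lasts $O(m^{s+2})$. Cut it with a smooth partition of unity in time at scale $m^s$. Split the neighboring gate into its summands $1-\beta$ and $\beta\chi$, and treat the deposit separately. This gives $O(m^2)$ terms.

A varying radius $r$ stays within a range of ratio $O(m)$ and changes over a time of at least $m^{s+1}$. Hence $|r^{(l)}|\le Cr\,m^{-ls}$ for $1\le l\le4d$. In particular, $r$ changes by a bounded factor on each term. The other functions of time vary on scales at least $m^s$.

For each term, let $T$ equal $m^{-s}$ on $t$ and on register $s$. If the term contains a neighboring well, let $T$ be within a bounded factor of $1/r$ on its register. On unused registers let $T=0$, and give $\psi$ a factor $\chi_{0,1}$, which is evaluated at $0$. The chain rule gives $\|\psi\|_{C^{4d}}\le Cm^{s+3}$, while $\|T\|\le m^{1-s}$. ∎

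**Wave samples.** Under $P_0$, the sample $z=(s,T,\omega,\vartheta)$ has independent components. The variables $s\in\{0,\dots,S\}$, $T\in\mathcal T$ and $\vartheta\in[0,2\pi]$ are uniform, and $\omega\in\mathbb R^d$ has density $\gamma_d(1+\|\omega\|^2)^{-d}$. Its loss is

$$\ell_z(x)=\|T\|^{-1}(1+\|\omega\|^2)^{-d}\cos(\omega^\top Tx-\vartheta).$$

This has the form (D.3) with $a=T\omega/\|T\omega\|$. Its derivatives of orders $1$ to $2d$ are bounded by $1$. Also $|\ell_z|\le m^{S+2}$ and $\mathbb E_0\ell_z=0$.

For an atom $\psi(Tx-\bar u_j)$, define $\phi(z)=0$ unless $z$ has type $(s_j,T)$. For that type, put

$$\phi(z)=\frac{2(S+1)|\mathcal T|\,\|T\|}{(2\pi)^d\gamma_d}(1+\|\omega\|^2)^{2d}\operatorname{Re}\Big[e^{\mathrm i(\omega^\top\bar u_j-\vartheta)}\int\psi(x')e^{\mathrm i\omega^\top x'}dx'\Big].$$

Averaging over $\vartheta$ and applying Fourier inversion gives $\mathbb E_0\phi=0$ and $\mathbb E_0[\phi\,\ell_z(x)]=\psi(Tx-\bar u_j)$. Integration by parts bounds the complex amplitude of $\phi$ by $C|\mathcal T|m^4$.

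Let $h_j$ be $-\lambda$ times the sum of these functions over the atoms of $G_j$. Then

$$\mathbb E_0[h_j\ell_z(x)]=-\lambda G_j(x). \tag{D.4}$$

The function $h_j$ has the form (C.1), with amplitude at most $C\lambda|\mathcal T|m^6\le\rho$. The frequency $\xi(z)$ is the $s$-th register of $\omega$ modulo $2\pi$. Its density is bounded, because it is the periodization of a multiple of $(1+\|\cdot\|^2)^{-(d+D)/2}$. The parity condition holds because the parity of $s_j$ alternates. Define $P_u$ by (C.2).

**Public samples.** With $R=m^{S+1}$,

$$t+\sum_sW_s-G_0=\big[-t+2R\Upsilon(t/R)\big]+\sum_sW_s-\sigma(t/R)G_0. \tag{D.5}$$

The bracket and the walls are averages of functions of the form (D.3) whose derivatives of orders $1$ to $2d$ are $O(1)$. The last term depends only on $u_1$. It is a sum of $O(m)$ atoms, by the argument of Lemma 8. So any $O(\lambda)$ multiple of it is the mean of $\ell_z$ under a density $1+h_0$ with $|h_0|\le\rho$.

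Mix these $S+3$ components equally with one more, in which $a$ is uniform on the sphere and the loss is zero. Scaling each mean by $(S+4)\lambda$ gives a *public* distribution. It depends only on $u_1$, satisfies Assumption 1, and has mean loss $\lambda$ times (D.5).

Let $\mathcal D_u$ be the equal mixture of the public distribution and $P_u$, and let $F_u$ be its risk.

### D.4 Proof of Theorem 1

Put $e_u=dP_u/dP_0-1-\sum_jh_j$. By (D.4) and (D.5),

$$F_u=\frac\lambda2f_u+\frac12\mathbb E_0[e_u\ell_z].$$

Let $h=\sum_jh_j$, so that $|h|\le1$. Then $\prod_j(1+h_j)=1+h+O(h^2+N\rho^2)$, and $\mathbb E_0h^2\le N\rho^2+2\mathcal E(u)$. It follows that

$$\mathbb E_0|e_u|\le C(N\rho^2+\mathcal E(u)).$$

For uniform $u$, Lemma 1 gives $\mathcal E(u)\le\rho^2$ with probability $1-o(1)$. For such $u$ we have $\mathbb E_0|e_u|\le Cm^{-p-1}\le m^{-p}$, and Lemma 7 has two consequences:

- $F_u(0)-\inf F_u\le C\lambda m^{S+2}\le1$, so Assumption 2 holds.
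- Every $\varepsilon$-stationary point of $F_u$ has $\|\nabla f_u\|\le3m^{-p}/\lambda\le m^{-2}$, and hence $\|m^{-S}y_S-u_N\|\le2$.

Suppose an algorithm with $M\le n_0$ bits succeeds using at most $(N-2)n_0$ samples. A learner that knows $u_1$ can run it on samples from $P_u$, replacing each with a self-generated public sample with probability $1/2$. The learner then guesses one of the at most $5^D$ lattice points within distance $2$ of $m^{-S}y_S$. It finds $u_N$ with probability at least $5^{-D}/3$, which contradicts Theorem 3 for large $m$.

Finally, for small $\varepsilon$,

$$n_0=m^{2p-25}\ge\varepsilon^{-2+\delta},\qquad(N-2)n_0\ge m^{3p-46}\ge\varepsilon^{-3+\delta}.$$

For larger $d$, pad the features with zeros. ∎

## E Upper Bounds and the Statistical Limit

### E.1 Proof of Theorem 2

Fix stage $i$ and condition on the past. Without rounding, for $x\in B(x_i,r_i)$,

$$\mathbb E_\tau\big[2r_ig\,\mathbf 1\{r_i\tau\le a^\top(x-x_i)\}\big]=\ell(a^\top x,b)-\ell(a^\top x_i-r_i,b).$$

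Thus $\mathbb E\hat F_i$ equals $F$ up to an additive constant. Since $\tau$ is uniform, rounding changes this mean by at most $\eta r_i/16$, uniformly on the ball.

The indicators are halfspaces in $(a,\tau)$, and the weights $g$ are bounded. The standard VC bound gives

$$\sup_x|\hat F_i-\mathbb E\hat F_i|=O\Big(r_i\sqrt{(d+\log I)/n_*}\Big)\le\eta r_i/16$$

with probability at least $1-1/(10I)$. Assume this holds at every stage.

Let $\Phi_i=F+\sum_{j\le i}\frac\eta{r_j}\|\cdot-x_j\|^2$ and $\Phi_{-1}=F$. We claim that

$$\Phi_{i-1}(x_i)\le\inf\Phi_{i-1}+\eta r_i. \tag{E.1}$$

For $i=0$ this is Assumption 2. Given (E.1), every $x\notin B(x_i,r_i)$ satisfies $\Phi_i(x)>\Phi_i(x_i)$. So $\Phi_i$ attains its global minimum in that ball. On the ball, $\|x-x_j\|\le2r_j$ for all $j\le i$. The penalty therefore has gradient norm at most $4\eta(I+1)=\varepsilon/2$, and $\Phi_i$ is $2$-Lipschitz there. The net and the estimation error each cost at most $\eta r_i/4$. This proves (E.1) for $i+1$.

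A minimizer $x^*$ of $\Phi_I$ satisfies $\|\nabla F(x^*)\|\le\varepsilon/2$ and $\|x^*-x_I\|\le r_I\le\varepsilon/2$. Since $\nabla F$ is $1$-Lipschitz, $\|\nabla F(x_I)\|\le\varepsilon$.

The algorithm reads $In_*=\tilde O(d\varepsilon^{-2})$ samples. It stores at most $n_*$ records and $I$ net indices, each of $O(d\log(d/\varepsilon))$ bits. ∎

### E.2 Proof of Corollary 1

It remains to check the two known facts.

**SPIDER with Finite Precision.** Following Fang et al. (2018), maintain a gradient estimate $\hat g$. Stop if $\|\hat g\|\le\varepsilon/2$, and otherwise take a step of length $\varepsilon/4$ in direction $-\hat g$. Every $\lceil1/\varepsilon\rceil$ steps, recompute $\hat g$ from $C\varepsilon^{-2}\log(1/\varepsilon)$ samples. At the other steps, update it with the average of $C\varepsilon^{-1}\log(1/\varepsilon)$ gradient differences.

A Hilbert-space martingale with increments bounded by $b_l$ exceeds $s$ in norm with probability at most $2\exp(-s^2/(2\sum_lb_l^2))$ (Pinelis, 1994). For large $C$, the estimation error is thus at most $\varepsilon/16$ throughout the first $O(\varepsilon^{-2})$ steps, with probability $0.9$. Rounding all stored numbers to a sufficiently fine precision $(\varepsilon/d)^{O(1)}$ keeps it below $\varepsilon/8$.

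Each step then lowers $F$ by at least $\varepsilon^2/20$. The method stops at an $\varepsilon$-stationary point after $\tilde O(\varepsilon^{-3})$ samples, using $O(d\log(d/\varepsilon))$ bits.

**Statistical Limit.** Take $d=1$, $a=1$ and $\ell(\tau,b)=b\tau/2+4\varepsilon\sqrt{1+\tau^2}$, where $b\in\{\pm1\}$ has mean $4\varepsilon$ or $-4\varepsilon$. Both assumptions hold. The sign of any $\varepsilon$-stationary point determines the sign of the mean, and distinguishing these two coins requires $\Omega(\varepsilon^{-2})$ samples.

Together with Theorems 1 and 2, these facts give the corollary. ∎
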